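# Approximating Matrix Profiles in Õ(n²/(εm)) Time for Near-Optimal Discord Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discord of a time series is the subsequence farthest from its nearest neighbor, and it is usually found through the matrix profile. For $d$ series of length $n$ this takes $O(dn^2)$ time, whatever the subsequence length $m$. Yeh et al. reduced the cost by pooling dimensions, but pooling is accurate only on suitable data. We give a deterministic algorithm that, on every input, approximates every entry of all $d$ $z$-normalized matrix profiles within a factor $1+\varepsilon$ in $\tilde O(dn^2/(\varepsilon m))$ time. As a consequence, the profiles and discords for all subsequence lengths together take $\tilde O(dn^2/\varepsilon)$ time instead of $O(dn^3)$. We also prove a matching conditional lower bound. For polynomially small $\varepsilon$, any polynomial improvement of our running time would give an exponential speedup for CNF satisfiability with unrestricted clause width. For returning only the discord, the same holds with two quantifier blocks.

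## I. Introduction

Discords [2] are a standard tool for finding anomalies in time series, and the matrix profile [3] is the standard way to compute them. Since 2016, exact algorithms have spent constant time on each pair of subsequences [4], [5]. Monitoring $d$ series of length $n$ therefore costs $O(dn^2)$.

Yeh et al. [1] asked whether this cost can be cut by a large factor while provably keeping the discord. They add the $d$ series into $k$ randomly signed pools and compute only $k$ profiles. The method performs well in their experiments, but it does not settle the question for arbitrary data. One of their two guarantees assumes that all series share a period. The other requires a discord score above $md^{1/4}$, while a $z$-normalized distance is never more than $2\sqrt m$.

We show that a large saving is available on every input, and that it comes from the overlap between consecutive subsequences. Up to logarithms, the saving is a factor $\varepsilon m$, so $\varepsilon m$ dimensions can be mined for the price of one exact profile.

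A small example shows the idea and the difficulty. Arrange all subsequence distances in a matrix. Moving $\varepsilon m$ steps along a diagonal replaces only an $\varepsilon$ fraction of both subsequences. This suggests computing every $(\varepsilon m)$-th row by the fast Fourier transform (FFT) and copying the values along the diagonals.

Now let the test and training series be the same signal of short period, and corrupt one training sample. Many diagonals jump from zero to a positive value, each in a different row, so sampling rows fails. It fails on the close matches, which are the entries that determine the profile. However, all these jumps lie in one *column*, so few square tiles of the matrix contain any of them. Our main lemma shows that jumps cluster like this for every pair of series. An algorithm that subdivides only the tiles containing a jump is therefore always fast.

The contributions are as follows.

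- We approximate the entire $z$-normalized distance matrix within a factor $1+\varepsilon$ in $\tilde O(n^2/(\varepsilon m))$ time per dimension (Theorem 1). The algorithm is deterministic, uses linear memory, and assumes only bounded numerical precision.
- We obtain the profiles for all subsequence lengths in $\tilde O(dn^2/\varepsilon)$ time. For constant $\varepsilon$ this is nearly linear in the output size. Discords that stand out from the rest are found exactly (Corollary 1).
- We show by reduction from satisfiability that the dependence on $d$, $n$, $m$ and $\varepsilon$ is conditionally optimal when $\varepsilon$ is polynomially small (Theorem 2). In that range, pooling cannot remove the factor $d$ in the worst case.

## II. Background

### A. Related Work

STOMP [4] and SCAMP [5] compute a matrix profile exactly in $O(n^2)$ time. Pruning methods [2], [8] and hashing methods for motifs [9] are often faster, by an amount that depends on the data. SCRIMP++ [6] begins with regularly spaced rows, much as in the example above, and has no worst-case approximation ratio at that stage. Dictionary joins [7] have an additive error that depends on how well the training series compresses.

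For a worst-case guarantee, one can sketch all subsequences [10] and run a general offline nearest neighbor algorithm. With [11], this takes $n^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$ time. That bound is better than ours for very short subsequences. It does not improve with $m$, and its exponent tends to 2 as $\varepsilon\to0$. We know of no earlier multiplicative approximation that saves a power of $m$ in the worst case.

The profiles for all lengths form the *pan matrix profile* [12], whose direct computation takes cubic time. The methods of [8], [13] prune this search. The recent method of [14] maintains upper bounds on the entries. None is known to give a multiplicative guarantee in subcubic worst-case time.

Our proofs use several existing ideas. Boneh et al. [15] advance many diagonals at once by convolution, with a fixed step. The bound on how often a single growing Gram matrix can jump is a determinant argument familiar from online row sampling [17]. Expressing many integers as signed sums of a few is the dissociated set argument of additive combinatorics [18].

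The closest structural result is due to Uznański [16]. By composing approximate periods, he confines the mismatches of all close Hamming matches of one pattern to a few marked positions. Our Lemma 2 also composes approximate periods. It must in addition handle a changing window and a separate affine normalization at each lag. Our lower bound uses the variable splitting of Williams [21] and the clause shortening of Schuler [22].

### B. Definitions and Notation

Intervals are sets of integers, and indices start at 0. The data are integers of absolute value at most $U\ge1$, which covers fixed-point data after scaling.

**Definition 1.** For a series $x$ and $m\ge2$, the *subsequence* $x_{i,m}$ is $(x_i,\dots,x_{i+m-1})$. Its *$z$-normalization* subtracts the mean and divides by the (population) standard deviation. A constant subsequence is normalized to zero. The function $\mathit{dist}$ is the Euclidean distance between $z$-normalizations.

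**Definition 2.** Let $x$ be a test series of length $n_{\rm test}\ge m$ and $y$ a training series of length $n_{\rm train}\ge m$. The *distance matrix* and the *matrix profile* are
$$D(i,i')=\mathit{dist}(x_{i,m},y_{i',m}),\qquad P[i]=\min_{i'}D(i,i').$$
We call $P[i]$ the *score* of $x_{i,m}$. Given $d$ pairs of series with profiles $P^{(j)}$, the *discord* is a pair $(i,j)$ of largest score $P^*=\max_{i,j}P^{(j)}[i]$, as in [1].

The cells $(i,i+s)$ form the diagonal of *lag* $s$. In a self-join, $x=y$ and the diagonals with small $|s|$ are excluded. We extend all series by zeros, so that $D$ is defined on $\mathbb Z^2$.

**Definition 3.** The *Gram matrix* of lag $s$ on a finite set $I$ is
$$G_s(I)=\sum_{t\in I}v_tv_t^{\mathsf T},\qquad v_t=(x_t,\,y_{t+s},\,1)^{\mathsf T}.$$
We write $G\preceq G'$ if $G'-G$ is positive semidefinite.

A Gram matrix $G$ determines the Pearson correlation $\rho$ of its two sequences. Put $\Phi(G)=2(1-\rho)$. If exactly one sequence is constant, put $\Phi(G)=1$, and if both are, put $\Phi(G)=0$. Then
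$$D(i,i+s)^2=m\,\Phi\big(G_s([i,i+m))\big).$$

**Definition 4.** A *square* of side $L$, a power of two, is a set of cells $[aL,(a+1)L)\times[bL,(b+1)L)$. It meets $2L-1$ diagonals, each in a *segment* $\{(i,i+s):p\le i<q\}$. The *core* of the segment is $[q,p+m)$, and its *hull* is $[p,q+m)$. The square is *stable* if each of its segments satisfies
$$G_s(\text{hull})\preceq(1+\varepsilon)\,G_s(\text{core}).\tag{1}$$

Every window $[i,i+m)$ of a segment contains the core and lies in the hull.

Let $n=\max(n_{\rm test},n_{\rm train})$. We count operations on words of $O(\log(dnU))$ bits, and $\tilde O$ hides powers of $\log(dnU)$. An exact integer cross-correlation of length $L$ costs $O(L\log 2L)$ by FFT. In the algorithm we take $1/\varepsilon$ to be an integer at most $m$. For smaller $\varepsilon$, the exact algorithm already meets our bounds.

## III. Algorithm

The method first cuts each distance matrix into segments on which the distance is nearly constant. It then reads the profiles and the discord from these segments.

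### A. Segmentation

Let $L_0$ be the largest power of two not exceeding $\max(1,m/4)$. Cover the distance matrix by squares of side $L_0$. The covered rectangle has at most $n_{\rm test}$ rows and $n_{\rm train}$ columns.

For each lag $s$ we keep one number, $W[s]=\sum_{t=i}^{i+m-1}x_ty_{t+s}$, where $(i,i+s)$ is the first cell of that diagonal in the rectangle not yet reported. Two sliding dot products, for row 0 and column 0, initialize these numbers. We then call Algorithm 1 on the covering squares in row-major order.

**Algorithm 1: Visit$(Q)$**

1. For every segment of $Q$, with lag $s$ and rows $[p,q)$, compute
$$W_s^-=\sum_{t=p}^{q-1}x_ty_{t+s},\qquad W_s^+=\sum_{t=p+m}^{q+m-1}x_ty_{t+s}.$$
2. If $Q$ is a single cell, report it with its exact distance and go to step 5.
3. If $Q$ is not stable, visit its four quadrants in row-major order and return.
4. Report each segment with the value $\sqrt{m\,\Phi(G_s(\text{core}))}$.
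5. For every lag $s$ of $Q$, set $W[s]\leftarrow W[s]-W_s^-+W_s^+$.

Step 1 consists of two cross-correlations of blocks of length $L$. The $xy$ entry of $G_s(\text{core})$ is $W[s]-W_s^-$, and that of $G_s(\text{hull})$ is $W[s]+W_s^+$. The other entries come from prefix sums of $x$, $x^2$, $y$ and $y^2$. Condition (1) is tested exactly through the principal minors of a $3\times3$ matrix. Reported cells outside the true distance matrix are discarded.

### B. Detection

**Algorithm 2: Detect**

1. For each dimension $j$, run the segmentation. Let $\tilde P^{(j)}[i]$ be the smallest value of a reported segment that meets row $i$, and record its lag.
2. Return the pair $(i,j)$ that maximizes $\tilde P^{(j)}[i]$.

To implement step 1, split the rows of each segment into $O(\log 2L)$ dyadic intervals and keep a running minimum for each interval. One final pass pushes the minima down to the rows. For a self-join, ignore the segments of excluded lags.

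An optional *refinement* makes the answer exact. For each $(i,j)$ with $\tilde P^{(j)}[i]\ge\max\tilde P/(1+\varepsilon)$, compute the true score by one sliding dot product, and return the best.

### C. Changing Lengths and Dimensions

When the right subsequence length is unknown, run Algorithm 2 for every $m$. Longer subsequences are cheaper, and the costs form a harmonic sum.

Dimensions are processed independently. Adding one costs one more segmentation. Deleting one costs $O(\log d)$ if the maxima of the dimensions are kept in a heap.

Some multidimensional profiles combine the dimensions before choosing a neighbor, for example by summing the $k$ smallest of the $d$ distances in each cell [19]. For these, sweep each diagonal through the segment endpoints of all dimensions. Keep the $d$ current values, rounded to relative precision $\varepsilon$, in a balanced tree with subtree sums. This produces segments for the combined matrix.

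### D. Analysis of Accuracy and Running Time

The proofs are in the Appendix. Accuracy holds because (1) controls the $z$-normalized distance multiplicatively, however small it is (Lemma 1).

The main work is to show that few squares are unstable. A single diagonal can violate (1) only $\tilde O(1/\varepsilon)$ times in $m$ steps. A square of side $L$ is split if *any* of its $2L-1$ diagonals does so, and a union bound over them would lose the whole saving. Lemma 2 shows that all these diagonals together have only $\tilde O(1/\varepsilon)$ jump times.

**Theorem 1.** *Let $\lambda=\log_2(2mU)$. On every input, the segmentation partitions the distance matrix into*
$$O\Big(\frac{n_{\rm test}n_{\rm train}}{\varepsilon m}\,\lambda^2\log^5m\Big)$$
*segments. The value of each segment is within a factor $\sqrt{1+\varepsilon}$ of every distance on it. For each dimension, Algorithm 2 uses $O(n)$ working memory and time*
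$$O\Big(n_{\rm test}n_{\rm train}\cdot\min\Big\{1,\ \frac{\lambda^2\log^6m}{\varepsilon m}\Big\}\Big).$$

In particular, the algorithm is never asymptotically slower than the exact one.

**Corollary 1.** *Let $T=d\,n_{\rm test}n_{\rm train}/(\varepsilon m)$.*

1. *In $\tilde O(T)$ time we obtain all $d$ profiles within a factor $1+\varepsilon$, a $(1+\varepsilon)$-approximate nearest neighbor of every subsequence, and a subsequence of score at least $P^*/(1+\varepsilon)$.*
2. *If $R$ subsequences have score at least $P^*/(1+\varepsilon)^2$, the refinement finds the exact discord in $\tilde O(T+Rn_{\rm train})$ time.*
3. *The outputs of part 1 for all lengths $m$ take $\tilde O(d\,n_{\rm test}n_{\rm train}/\varepsilon)$ time in total.*
4. *For any given $k$, the profile defined by the sum of the $k$ smallest, or $k$ largest, distances in each cell is approximated within $1+O(\varepsilon)$ in $\tilde O(T)$ time.*

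## IV. Lower Bounds

The usual basis for bounds of this kind is the Strong Exponential Time Hypothesis (SETH). Its fixed-width form is contradicted by the subexponential algorithms announced in 2026; see [20]. We therefore reduce from CNF formulas of *unrestricted* width. Say that a problem on formulas $F$ with $N$ variables has an *exponential speedup* if it can be solved in time $2^{(1-\delta')N}|F|^{O(1)}$ for some constant $\delta'>0$. The hypothesis that unrestricted CNF-SAT has none is called Weak SETH in [20], where it is listed as not ruled out.

**Theorem 2.** *Fix rational constants $\kappa\ge0$, $0<\eta<\mu\le1$ and $\delta>0$, and let $\chi=\kappa+2-\mu+\eta$. Consider binary series of length $\Theta(n)$ with*
$$d=\lceil n^\kappa\rceil,\qquad m=\Theta(n^\mu),\qquad\varepsilon=n^{-\eta},$$
*so that $dn^2/(\varepsilon m)=\Theta(n^\chi)$.*

1. *If the $d$ profiles can be approximated within $1+\varepsilon$ in time $O(n^{\chi-\delta})$, then unrestricted CNF-SAT has an exponential speedup.*
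2. *If a subsequence of score at least $P^*/(1+\varepsilon)$ can be found in time $O(n^{\chi-\delta})$, then deciding $\forall u\,\exists v\,F(u,v)$ has an exponential speedup. Here $F$ is an unrestricted CNF and $u$ consists of $\lfloor(1-1/\chi)N\rfloor$ of its variables.*

Part 2 gives a lower bound under a quantified hypothesis of the kind discussed in [24], which is less established than the unquantified one. The exponent $\eta$ may be arbitrarily small, but constant $\varepsilon$ is not covered.

The reduction encodes one part of an assignment in the dimension and test position, a second part in the coarse training position, and a third in the fine lag. Omitting the third part gives hardness of exact computation from two other standard problems. Both take two sets of $N$ Boolean vectors of dimension $N^{o(1)}$. Orthogonal Vectors [21] asks whether some vector in the first set is orthogonal to a vector in the second. Hitting Set [23] asks whether some vector in the first set is orthogonal to none.

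**Corollary 2.** *Fix $0\le\mu\le1$ and $\delta>0$, and let $d=1$ and $m=n^{\mu+o(1)}$. An $O(n^{2-\delta})$ algorithm for the exact matrix profile solves Orthogonal Vectors in $N^{2-\delta+o(1)}$ time, if $\delta\le1$. One for the exact discord does the same for Hitting Set.*

## V. Conclusion

Approximate matrix profiles and discords can be computed about $\varepsilon m$ times faster than by the standard exact method, on every input. The reductions indicate that this factor is best possible for polynomially small $\varepsilon$. We have not optimized the logarithmic factors or run experiments, so the practical speedup remains to be measured. Two theoretical questions remain: the optimal exponent for constant $\varepsilon$, and an online version that scores each subsequence without delay.

## Appendix

### a) Accuracy on a stable square

**Lemma 1.** *If two Gram matrices satisfy $G_0\preceq G\preceq(1+\varepsilon)G_0$, then $\Phi(G)\le(1+\varepsilon)\Phi(G_0)$ and $\Phi(G_0)\le(1+\varepsilon)\Phi(G)$.*

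*Proof.* View $G$ as a quadratic form in $(\alpha,\beta,\gamma)$. Minimizing over $\gamma$ gives
$$C(\alpha,\beta)=A\alpha^2+2\rho\sqrt{AB}\,\alpha\beta+B\beta^2,$$
where $A$ and $B$ are the centered sums of squares. Define $C_0,A_0,B_0,\rho_0$ from $G_0$ in the same way. Minimization preserves the inequalities, so $C_0\le C\le(1+\varepsilon)C_0$.

In particular, $A=0$ if and only if $A_0=0$, and likewise for $B$. If either vanishes, then $\Phi(G)=\Phi(G_0)$. Otherwise rescale $\alpha$ and $\beta$ so that $A_0=B_0=1$. Then $A,B\ge1$, and
$$2(1-\rho)\le2\sqrt{AB}\,(1-\rho)\le C(1,-1)\le(1+\varepsilon)C_0(1,-1)=(1+\varepsilon)\,2(1-\rho_0).$$
For the other inequality, apply this argument to $G/(1+\varepsilon)\preceq G_0\preceq G$. Scaling $G$ does not change $\rho$. ∎

### b) Analysis of jumps at neighboring lags

For a function $f$ on $\mathbb Z$, write $\|f\|_I^2=\sum_{t\in I}f(t)^2$. The quadratic form of $G_s(I)$ is $\|\alpha x+\beta y_{\cdot+s}+\gamma\|_I^2$.

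**Lemma 2.** *Let $x,y:\mathbb Z\to\mathbb Z$ be bounded by $U$, and let $0<\varepsilon\le1$. Let $L$ be a power of two and $K\ge1$ an integer with $2KL\le m$. Put $H_k=[-kL,kL)$, which is empty for $k\le0$. Call $k\in[0,K)$ a* jump *if*
$$G_s(H_{k+1})\not\preceq(1+\varepsilon)\,G_s(H_k)\quad\text{for some }|s|<L.$$
*Then there are $O(h^4\lambda^2/\varepsilon)$ jumps, where $h=2\log_2L+3$.*

The proof expresses the regression residual at almost every jump through the residuals of at most $h+1$ later jumps. Those residuals have little total energy, and each earlier jump uses a separate part of it.

*Proof.* Let $A_k=H_{k+1}\setminus H_k$.

**Step 1: remove the times at which $y$ itself changes quickly.** Let $\Gamma_k$ be the $2\times2$ Gram matrix of $(y_t,1)$ on $H_k$, and put $\varepsilon'=\varepsilon/(28h)^2$. Call $k$ *calm* if $k\ge2$ and $\Gamma_{k+2}\preceq(1+\varepsilon')\Gamma_{k-1}$.

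Fix a residue of $k$ modulo 3 and follow the increasing chain $\Gamma_{k-1}\preceq\Gamma_{k+2}\preceq\cdots$. Its rank increases at most twice. While the rank is fixed and positive, the range is fixed, and the product of the nonzero eigenvalues is nondecreasing. This product is a trace or a determinant, so it is a positive integer of size $2^{O(\lambda)}$. At a step that is not calm, it grows by a factor above $1+\varepsilon'$. Hence only $O(\lambda/\varepsilon')=O(h^2\lambda/\varepsilon)$ indices are not calm.

For $|s|<L$ we have $H_{k-1}\subseteq H_k+s$ and $H_{k+1}+s\subseteq H_{k+2}$. So for calm $k$, every function $g=\beta y_{\cdot+s}+\gamma$ satisfies
$$\|g\|_{A_k}\le\sqrt{\varepsilon'}\,\|g\|_{H_k}.\tag{2}$$

**Step 2: classify the calm jumps.** For each calm jump $k$, fix a lag $s_k$ that witnesses it. Choose $a_k,b_k$ to minimize the norm on $H_k$ of
$$e_k(t)=x_t-a_ky_{t+s_k}-b_k,$$
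taking $a_k=0$ if $y_{\cdot+s_k}$ is constant there. The function $e_k$ is defined on all of $\mathbb Z$. Put $r_k=\|e_k\|_{H_k}$.

By Cramer's rule, $a_k$ and $r_k^2$ are ratios of integers of size $2^{O(\lambda)}$. Classify $k$ by the three values
$$\lfloor\log_2r_k\rfloor,\qquad\lfloor h\ln|a_k|\rfloor,\qquad k\bmod(4h+1),$$
allowing $-\infty$ in the first two. There are $O(h^2\lambda^2)$ classes, so it suffices to show that each has $O(h^2/\varepsilon)$ members.

Fix a class. There is $r\ge0$ with $r\le r_k\le2r$ for all its members. Either all its slopes $a_k$ are zero, or any two have absolute ratio at most $\exp(1/h)$.

**Step 3: choose a few generators.** Let $*$ be the largest member of the class, and put $\delta_k=s_k-s_*$, so that $|\delta_k|\le2L-2$. Scan the other members in decreasing order. Call $k$ *dependent* if $\delta_k$ is a combination, with coefficients in $\{0,1,-1\}$, of the $\delta_j$ of the generators chosen so far. Otherwise make $k$ a *generator*.

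The subset sums of the generators' $\delta_j$ are distinct. If two were equal, the last scanned element of the symmetric difference would have been dependent. So $\nu\ge1$ generators require $2^\nu\le2L\nu$. Since $\nu\le2^{(\nu+1)/2}$, there are at most $h$ generators.

For a generator $j$, put $u_j=e_j-e_*$. Since $H_j\subseteq H_*$,
$$\|u_j\|_{H_j}\le4r.\tag{3}$$

**Step 4: build a residual for each dependent $k$.** We construct a function of the form $\varphi_k(t)=x_t-ay_{t+s_k}-b$ such that
$$\varphi_k(t)=e_*(t)+\sum_{j\in J_k}c_j\,u_j(t+\tau_j),\qquad|c_j|\le3,\quad|\tau_j|\le2hL.\tag{4}$$
Here $J_k$ is a set of generators larger than $k$, and $a,b,c_j,\tau_j$ may depend on $k$.

If the slopes are zero, take $\varphi_k=e_*$. Otherwise put $z_t=a_*y_{t+s_*}$ and $\theta_j=a_j/a_*$. Write $\equiv$ for equality up to an additive constant. The definition of $u_j$ gives
$$z_t\equiv\theta_jz_{t+\delta_j}+u_j(t),\qquad z_t\equiv\theta_j^{-1}z_{t-\delta_j}-\theta_j^{-1}u_j(t-\delta_j).$$
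Write $\delta_k=\sum_{j\in J_k}\pm\delta_j$, and apply the identity with the matching sign once for each term. The result is
$$z_t\equiv\theta z_{t+\delta_k}+\sum_{j\in J_k}c_j\,u_j(t+\tau_j)$$
for some real $\theta$. Each $|c_j|$ is a product of at most $h$ factors, each at most $\exp(1/h)$. Each $\tau_j$ is a partial sum of the terms $\pm\delta_j$. Since $x_t\equiv z_t+e_*(t)$ and $z_{t+\delta_k}=a_*y_{t+s_k}$, this proves (4).

**Step 5: bound these residuals from above.** For $j\in J_k$ we have $j\ge k+4h+1$, so $H_k+\tau_j\subseteq H_j$. By (3) and (4),
$$\|\varphi_k\|_{H_k}\le2r+12hr\le13hr.\tag{5}$$

Next let $A_k^+=H_{k+2h+1}\setminus H_{k-2h}$. It contains $A_k+\tau$ whenever $|\tau|\le2hL$. By Cauchy–Schwarz,
$$\|\varphi_k\|_{A_k}^2\le(h+1)\Big(\|e_*\|_{A_k^+}^2+9\sum_{j\in J_k}\|u_j\|_{A_k^+}^2\Big).$$
Within the class, the sets $A_k^+$ are pairwise disjoint, and $A_k^+\subseteq H_j$ whenever $j>k$. Summing over $k$ and using $h\ge3$ gives
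$$\sum_{k\text{ dependent}}\|\varphi_k\|_{A_k}^2\le(h+1)(4r^2+144hr^2)\le200h^2r^2.\tag{6}$$

**Step 6: bound each term of (6) from below.** Let $k$ be dependent. Since it is a jump, some $f=\alpha x+\beta y_{\cdot+s_k}+\gamma$ satisfies
$$\|f\|_{A_k}>\sqrt\varepsilon\,\|f\|_{H_k}.$$
The minimality of $r_k$ gives $\|f\|_{H_k}\ge|\alpha|r$.

The function $g=f-\alpha\varphi_k$ is a combination of $y_{\cdot+s_k}$ and $1$. By (5), $\|g\|_{H_k}\le14h\|f\|_{H_k}$. By (2), $\|g\|_{A_k}\le\frac12\sqrt\varepsilon\,\|f\|_{H_k}$. Therefore
$$|\alpha|\,\|\varphi_k\|_{A_k}\ge\|f\|_{A_k}-\|g\|_{A_k}>\tfrac12\sqrt\varepsilon\,\|f\|_{H_k}\ge\tfrac12\sqrt\varepsilon\,|\alpha|r.$$
The strict inequality forces $\alpha\ne0$, so $\|\varphi_k\|_{A_k}^2>\varepsilon r^2/4$.

Comparing with (6), there are no dependent members if $r=0$, and at most $800h^2/\varepsilon$ if $r>0$. The class thus has at most $1+h+800h^2/\varepsilon$ members. ∎

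### c) Analysis of the algorithm

*Proof of Theorem 1.* Both coordinates increase along a diagonal. Row-major order therefore visits squares in the order in which each diagonal meets them, at every level of the recursion. So step 5 maintains $W[s]$ correctly, and every cell is reported once. On a stable square, each window satisfies
$$G_s(\text{core})\preceq G_s([i,i+m))\preceq G_s(\text{hull})\preceq(1+\varepsilon)G_s(\text{core}).$$
Lemma 1 gives the claimed accuracy.

We now count the unstable squares of side $L$, for $2\le L\le L_0$. Let $K=\lfloor m/(2L)\rfloor$, so that $m/4\le KL\le m/2$. Cut the rows into $O(n_{\rm test}/m)$ strips of height $KL$. Within a strip, group the squares by the value of $b-a$ in Definition 4. This gives $O(n_{\rm test}n_{\rm train}/(mL))$ groups.

Fix a group, with row indices $a\in[a_0,a_0+K)$. After translating $y$ by $(b-a)L$, its lags satisfy $|s|<L$. The core of every segment in square $a$ contains $[(a+1)L,aL+m)$. The hull is the disjoint union of the core, the left end $[p,q)$ and the right end $[p+m,q+m)$. If (1) fails, then one of the two ends satisfies
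$$G_s(\text{end})\not\preceq\tfrac\varepsilon2\,G_s(\text{core}).$$

For right ends, put the origin at $a_0L+m$ and let $k=a-a_0$. For left ends, put the origin at $(a_0+K)L$ and let $k=a_0+K-1-a$. In both cases the end lies in $H_{k+1}\setminus H_k$. The core contains $H_k$, because $(2k+1)L\le m$. Hence $k$ is a jump with parameter $\varepsilon/2$. Two applications of Lemma 2 show that the group has $O(\lambda^2\log^4m/\varepsilon)$ unstable squares.

Every visited square is a covering square or a quadrant of an unstable square. The sides of the covering squares sum to $O(n_{\rm test}n_{\rm train}/m)$. Summing over the $O(\log m)$ values of $L$, the sides of all visited squares sum to
$$O\Big(\frac{n_{\rm test}n_{\rm train}}{\varepsilon m}\,\lambda^2\log^5m\Big).$$
A square of side $L$ reports fewer than $2L$ segments. Apart from recursive calls, it costs $O(L\log2L)$, including the profile updates. Initialization and the final pass cost $O(n\log m)$, which is within both time bounds because both series have length at least $m$. This proves the segment count and one time bound.

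Even if every square is visited, the time is $O\big(\sum_L n_{\rm test}n_{\rm train}\log(2L)/L\big)=O(n_{\rm test}n_{\rm train})$. Segments need not be stored, so the memory is $O(n)$. ∎

*Proof of Corollary 1.* Put $\theta=\sqrt{1+\varepsilon}$. Taking minima shows that each $\tilde P[i]$ is within a factor $\theta$ of $P[i]$. The recorded neighbor has distance at most $\theta\tilde P[i]\le\theta^2P[i]$. The returned subsequence has score at least $\theta^{-1}\max\tilde P\ge\theta^{-2}P^*$. This is part 1.

The true discord has estimate at least $\theta^{-1}P^*\ge\theta^{-2}\max\tilde P$, so the refinement examines it. Every examined subsequence has score at least $\theta^{-3}\max\tilde P\ge\theta^{-4}P^*$, so at most $R$ are examined. This is part 2.

Part 3 follows from $\sum_{m\le n}1/m=O(\log n)$. For part 4, the two sums are monotone and homogeneous in the $d$ distances, so they inherit the multiplicative error. The sweep spends $\tilde O(1)$ time per segment. ∎

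### d) Modeling of adversarial data

The notation in this part is independent of parts a) to c). Let $\mathcal U$ and $\mathcal W\ne\emptyset$ be finite sets, and let $Z=(\mathbb Z/2^\ell)^r$. Suppose we have $M\ge1$ *clauses*. Each clause $C$ consists of 0/1-valued functions $\alpha_C$ on $\mathcal U$, $\beta_C$ on $\mathcal W$ and $\gamma_C$ on $Z$, where $\gamma_C$ depends on at most $k$ of the $r$ coordinates. Put
$$V(u,w,z)=\sum_C\alpha_C(u)\beta_C(w)\gamma_C(z).$$
Call $u$ *satisfiable* if $V(u,w,z)=0$ for some $w,z$. Define
$$c=M2^{k\ell},\qquad\nu=4c+2,\qquad E=4\nu^3.$$

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $K\ge1$ be an integer, and let $B$ be a multiple of $2^{(\ell+1)r}$ with $\Delta:=B2^{-r}\ge C_0E^3$. Put $m=5KBE$. Then there are explicit binary test and training series, of lengths $O(BE(|\mathcal U|+K))$ and $O(BE(|\mathcal W|+K))$, positions $i_u$, and a threshold $\tau$, such that:*

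1. *If $u$ is unsatisfiable, then $P[i_u]^2\ge\tau+3\Delta$.*
2. *If $u$ is satisfiable, then $P[i_u]^2\le\tau-3\Delta$.*
3. *If every $u$ is satisfiable, then $P[i]^2\le\tau-3\Delta$ for every $i$.*

*Either series can be lengthened by any multiple of $5BE$.*

*Proof.* We first build series of vectors and then flatten them.

**Vectors.** Write $t\bmod2^{(\ell+1)r}$ with $r$ digits in base $2^{\ell+1}$. Call $t$ *clean* if every digit is below $2^\ell$. Any $B$ consecutive integers include exactly $\Delta$ clean ones. Let $\langle t\rangle\in Z$ be the digit vector reduced modulo $2^\ell$. Adding two clean numbers causes no carries, so
$$\langle t+s\rangle-\langle t\rangle=\langle s\rangle\quad\text{for clean }t,s.\tag{7}$$

Let $|_C$ denote restriction to the coordinates on which $\gamma_C$ depends. Index vector entries by pairs $(C,a)$, where $a$ is a value of those coordinates. Set
$$X^u_t(C,a)=\alpha_C(u)\,\mathbf 1\big[t\text{ clean},\ \langle t\rangle|_C=a\big],\qquad Y^w_{t'}(C,a)=\beta_C(w)\,\gamma_C\big(\langle t'\rangle|_C-a\big).$$
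Pad both vectors with zeros to length $c$. Then append $c$ zeros to $X^u_t$, and append to $Y^w_{t'}$ its own complement. Now $Y^w_{t'}$ has exactly $c$ ones, and
$$X^u_t\cdot Y^w_{t'}=v,\qquad(\mathbf 1-X^u_t)\cdot Y^w_{t'}=c-v,$$
where
$$v=\mathbf 1[t\text{ clean}]\;V\big(u,w,\langle t'\rangle-\langle t\rangle\big)\in[0,c].$$
Both vectors have period $B$ in their time index.

**Blocks.** Each vector series consists of blocks of $5B$ vectors.

A test block labelled $u$ holds $X^u_t$ at its first $B$ times (the *first zone*), $\mathbf 1-X^u_t$ at the next $B$ times (the *second zone*), and zero afterwards. A time in the first zone and the time $B$ steps later are *partners*. A *dummy* block is built in the same way with $X=0$. List the elements of $\mathcal U$ in runs of $K$ blocks, completing the last run with dummies, and follow each run by $K$ dummies. Then the block $K$ places after any labelled block is a dummy.

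A training block labelled $w$ holds $Y^w_{t'}$ at its first $3B$ times and zero afterwards. List all of $\mathcal W$, followed by $K+1$ more blocks with arbitrary labels in $\mathcal W$. To lengthen the series, append more dummy test blocks or more training blocks.

Let $m'=5KB$. Let $S(t,t')$ be the inner product of the windows of $m'$ vectors starting at test time $t$ and training time $t'$.

**Claim A.** *If $t$ lies in a dummy block or a block with a satisfiable label, then $S(t,t')\ge KBc$ for some $t'$.*

Choose $w,z$ that satisfy the label, or arbitrary ones for a dummy. Choose a clean $\sigma\in[0,B)$ with $\langle\sigma\rangle=z$. Use the lag that aligns the start of $t$'s block with offset $\sigma$ of the first training block labelled $w$. The extra training blocks leave room for the window. Both zones of each test block in the window then face the nonzero part of a single training block, so two partners contribute $v+(c-v)=c$.

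The window contains exactly $KB$ second-zone times. If the partner of such a time is outside the window, that time lies in $t$'s own block. There $v=0$, by (7) or because the block is a dummy, so the time contributes $c$ alone. All remaining contributions are nonnegative. This proves the claim.

**Claim B.** *Let $t_u$ be the start of the second zone of the block labelled $u$. If $u$ is unsatisfiable, then $S(t_u,t')\le KBc-\Delta$ for all $t'$.*

The window consists of that second zone, the zeros after it, $K-1$ whole blocks, and the first zone of a dummy, which is zero. In the initial second zone, each time contributes at most $c$, and each clean time at most $c-1$. The total there is at most $Bc-\Delta$.

In a whole block, two partners face training times $B$ apart. If both training vectors are nonzero, they belong to the same block, and the partners contribute $c$. Otherwise at most one partner contributes, and it gives at most $c$. So each whole block contributes at most $Bc$. This proves the claim.

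**Flattening.** Pad every vector to have exactly $2c$ ones, using $2c$ new entries reserved for the test series and $2c$ reserved for the training series. This leaves $S$ unchanged. Replace each vector by a *frame* of $E$ bits. The second half of the frame holds the vector, followed by zeros. The first half has *markers*, that is, ones at the positions $j+2\nu j^2$ for $0\le j<\nu$, and zeros elsewhere.

The nonzero differences between marker positions are distinct modulo $E$. Indeed, they lie in $(-E/2,E/2)$, and such a difference determines $j-j'$ by its residue modulo $2\nu$, and then $j+j'$. Put $i_u=Et_u$.

Let $I(i,i')$ be the dot product of the binary subsequences of length $m=m'E$ at $i$ and $i'$. If $i\equiv i'\pmod E$, then
$$\big|I(i,i')-\nu m'-S(\lfloor i/E\rfloor,\lfloor i'/E\rfloor)\big|\le E.$$
Otherwise markers meet markers at most $m'$ times. Each subsequence has at most $2c(m'+1)$ other ones, so
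$$I(i,i')\le m'+4c(m'+1)\le\nu m'+E.$$

Put $I_0=\nu m'+KBc$, and note that $KBc\ge\Delta$. If $\lfloor i/E\rfloor$ is as in Claim A, then $\max_{i'}I(i,i')\ge I_0-E$. If $u$ is unsatisfiable, then $\max_{i'}I(i_u,i')\le I_0-\Delta+E$.

**Normalization.** Every frame has density of ones $p=(\nu+2c)/E\in[1/E,1/2]$. Two subsequences have densities $p_1,p_2$ within $E/m$ of $p$. For large $C_0$, these lie in $[1/(2E),3/4]$. Their correlation is
$$\rho=\frac{I/m-p_1p_2}{\sqrt{p_1(1-p_1)p_2(1-p_2)}}.$$
On this range its partial derivatives in $p_1$ and $p_2$ are $O(E^2)$. Replacing both densities by $p$ gives
$$\mathit{dist}^2=2m(1-\rho)=\frac{2(pm-I)}{p(1-p)}+O(E^3).$$

The coefficient $2/(p(1-p))$ lies in $[8,4E]$. Let $\tau_0=2(pm-I_0)/(p(1-p))$. Positions covered by Claim A have $P^2\le\tau_0+O(E^3)$. Positions covered by Claim B have $P^2\ge\tau_0+8\Delta-O(E^3)$. Choose $C_0$ so that both error terms are at most $\Delta$, and set $\tau=\tau_0+4\Delta$. ∎

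*Proof of Theorem 2.* Let $F$ have $N$ variables and $M\ge1$ clauses. We may assume that $N$ is large and that no clause repeats a variable. Since $\kappa+1<\chi$, we can fix $\zeta>0$ with
$$(1+\zeta)\max(\chi-\delta,\ \kappa+1)<\chi.\tag{8}$$
Put $n_0=2^{N/\chi}$ and $n=n_0^{1+\zeta}$.

Split the variables into groups $u,w,z$. Give $\lfloor(1-1/\chi)N\rfloor$ variables to $u$; in part 2 these are the universal ones. Give $N_z=\lfloor(\mu-\eta)N/\chi\rfloor$ to $z$ and the rest to $w$. The three groups have
$$O(n_0^{\kappa+1-\mu+\eta}),\qquad O(n_0^{1-\mu+\eta}),\qquad O(n_0^{\mu-\eta})$$
assignments, respectively.

Let $\ell$ be a large constant, and put $r=\lceil N_z/\ell\rceil$ and $k=\lfloor N/\ell^2\rfloor$. If $M>2^{N/\ell}$, exhaustive search is already polynomial in $|F|$. So assume $M\le2^{N/\ell}$.

**Shortening clauses.** Replace each clause that has more than $k$ literals on $z$ by a clause consisting of just $k$ of those literals. The resulting formula $F'$ implies $F$. The two agree unless $z$ falsifies a shortened clause, which happens for at most $M2^{N_z-k}$ assignments of $z$.

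Try all $(u,w,z)$ with such a $z$, in time $2^{N-k}|F|^{O(1)}$, and set aside every $u$ found to extend to a solution of $F$. Each remaining $u$ extends to a solution of $F$ if and only if it extends to a solution of $F'$.

**Encoding.** Pack the variables of $z$ into $r$ coordinates of $\ell$ bits. For a clause $C$ of $F'$, let $\alpha_C,\beta_C,\gamma_C$ indicate that the respective group satisfies no literal of $C$. Then $V$ counts the violated clauses. We have $c\le2^{2N/\ell}$, so $2^rE=2^{O(N/\ell)}$.

Let
$$K=\Big\lfloor\frac{n^\eta}{30\cdot2^rE}\Big\rfloor,$$
and let $B$ be the least power of two with $B\ge2^rn^{\mu-\eta}$. Choose $\ell$ so large that, for large $N$,
$$K\ge1,\qquad C_0E^3\le n^{\mu-\eta},\qquad2^rE\le(n/n_0)^{1-\mu+\eta}.$$
Since $2^{\ell r}=O(n_0^{\mu-\eta})=o(n^{\mu-\eta})$, the number $B$ is a multiple of $2^{(\ell+1)r}$. So Lemma 3 applies, with $m=5KBE=\Theta(n^\mu)$.

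Distribute the remaining assignments $u$ evenly among $d=\lceil n^\kappa\rceil$ dimensions. In each dimension apply the lemma, with $\mathcal W$ the set of all assignments of $w$. The threshold $\tau$ is the same in all dimensions. Every series has length
$$O\big(BE\,n_0^{1-\mu+\eta}+m\big)=O(n),$$
and we lengthen them to a common length $\Theta(n)$. The construction takes $n^{\kappa+1}|F|^{O(1)}$ time.

**Decoding.** The choice of $K$ gives $\varepsilon=n^{-\eta}\le\Delta/(6m)$. Squared scores are at most $4m$. So an error factor of $1+\varepsilon$ in a score changes its square by at most $12\varepsilon m\le2\Delta$.

For part 1, comparing the squared estimate at $i_u$ with $\tau$ decides whether $u$ is satisfiable. Together with the assignments set aside, this decides $F$.

For part 2, compute the exact score of the returned subsequence by one sliding dot product. Its square exceeds $\tau$ if and only if some $u$ is unsatisfiable. This decides the quantified formula.

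The total time is $(2^{N-k}+n^{\chi-\delta}+n^{\kappa+1})\,|F|^{O(1)}$. By (8) and $k=\Omega(N)$, this is an exponential speedup. ∎

*Proof of Corollary 2.* Let $\mathcal U$ and $\mathcal W$ be the two sets of vectors. Use one clause per coordinate, with $\alpha_C(u)=u_C$, $\beta_C(w)=w_C$, $\gamma_C=1$ and $r=k=0$. Then $u$ is satisfiable exactly when it is orthogonal to some $w$.

Apply Lemma 3 with $B=\lceil C_0E^3\rceil=N^{o(1)}$ and $K=\lceil N^\mu\rceil$. The series have length $N^{1+o(1)}$, and $m=N^{\mu+o(1)}$. The entries $P[i_u]$ decide Orthogonal Vectors, and the score of the discord decides Hitting Set. ∎
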